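\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\iu}{\mathrm i}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Optimal compression of normal matrices to band shape from a prescribed
starting vector, with an application to finite reduction algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hermitian and anti-Hermitian parts of a unitary matrix can be reduced
together to pentadiagonal form from any starting vector. We determine exactly
how far this property extends among normal matrices. Let $N$ be normal and let
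$\B z$ be orthogonal to none of its eigenspaces. We prove that $N$ has
half-bandwidth $b\ge1$ in some orthonormal basis beginning with
$\B z/\|\B z\|$ if and only if all but at most $(b-1)(b-2)/2$ of its distinct
eigenvalues lie on a real algebraic curve of degree at most $b$. A similar
criterion holds for block tridiagonal forms, with no assumption on the ranks of
the blocks. It follows that every normal matrix of order $n\ge2$ reaches
half-bandwidth $\lceil\sqrt{n-1}\,\rceil$ from every starting vector, and that
this value is optimal for generic data. The construction uses eigenvectors for
the eigenvalues off the curve. For almost every normal matrix of order
$n\ge5$, the least half-bandwidth attainable with arithmetic operations,
conjugation, radicals and roots of polynomials of degree less than $n$ is
instead $\lceil(\sqrt{8n+9}-3)/2\rceil\sim\sqrt{2n}$.
\end{abstract}

\noindent{\small{\bf Keywords} CMV matrices, normal matrices, band matrices,
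block tridiagonal reduction, generalized Lanczos process, algebraic curves
\quad{\bf MSC} 65F15, 15A21, 13D40}

\section{Introduction}

In \cite{BDG}, Bevilacqua, Del Corso and Gemignani trace the CMV shape of
unitary matrices \cite{BE,CMV} back to a simultaneous reduction. Their main
theorem concerns the block Lanczos process for $U+U^H$, with $U$ unitary,
started from $[\B z|U\B z]$. If the process does not break down, it brings both
$U+U^H$ and $U-U^H$ to block tridiagonal form with blocks of size two. The
vector $\B z$ is prescribed, which allows a correction $\B z\B w^H$ to be
compressed along with $U$. Versions for several starting vectors are developed
in \cite{GR} and, recently, in \cite{RV}.

For general normal matrices the closest earlier work is that of Elsner and
Ikramov \cite{EI}. Their generalized Lanczos process orthonormalizes the
vectors $N^j(N^H)^k\B z$ in order of total degree. It returns a block
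tridiagonal matrix whose blocks have size at most $d(N)$, the least degree of
an algebraic curve containing the spectrum. Generically $d(N)\sim\sqrt{2n}$.
Huhtanen \cite{Huh} studies the process in terms of polyanalytic polynomials,
and low rank perturbations are considered in \cite{IE,BDG2}.

Converse statements are known in more special settings. The theorem of Faber
and Manteuffel \cite{FM} describes when the Arnoldi basis gives a band matrix.
An irreducible normal tridiagonal matrix has collinear eigenvalues, and Ikramov
\cite{Ikr} gives extensions of this fact to wider bands (we rely on the account
of \cite{Ikr} in \cite{BDG2}). We know of no earlier determination of the
narrowest band attainable when the first basis vector is given and all the
others are free.

Here we solve this problem for every normal matrix $N$ and every vector $\B z$
that is orthogonal to no eigenspace of $N$. Let $1\le s\le b$.
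Theorem~\ref{main} states that $N$ is unitarily reducible to block tridiagonal
form with blocks of size at most $b$, with $\B z$ in a first block of size at
most $s$, if and only if all but at most
\begin{equation}\label{mu}
\mu(b,s):=\binom{b-1}{2}+s-1
\end{equation}
of its distinct eigenvalues lie on a curve of degree at most $b$. In that case
one can even reach half-bandwidth $b$, from any starting vector. The theorem of
\cite{BDG} corresponds to the sufficiency part for $b=2$ and the unit circle.

The exceptional eigenvalues change the leading term of the answer. They lower
the general bound from about $\sqrt{2n}$ to $\lceil\sqrt{n-1}\,\rceil$, which
is generically optimal, and for some spectra they lower $d(N)$ to
$\lceil d(N)/2\rceil+1$. To exploit them one needs the corresponding
eigenvectors, which are at hand for instance when $N$ is diagonal. If only the
entries of $N$ are given, we show that for almost every $N$ of order $n\ge5$ no
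finite algorithm, in the sense of Definition~\ref{finite}, improves on the
block size $d(N)$ of \cite{EI}.

Section~\ref{alg} constructs the band reduction. Section~\ref{conv} proves the
converse and derives the optimal bandwidths. Finite algorithms are the subject
of Section~\ref{fin}, and Section~\ref{end} lists some open questions.

\section{Derivation of the band reduction}\label{alg}

Let $N\in\C^{n\times n}$ be normal. Then $N=X+\iu Y$, where
\[
X=\frac{N+N^H}{2},\qquad Y=\frac{N-N^H}{2\iu}
\]
are commuting Hermitian matrices. For a polynomial $f(x,y)$ and
$\lambda\in\C$ we write $f(\lambda)=f(\Re\lambda,\Im\lambda)$. A {\em curve of
degree at most $b$} is the set of $\lambda\in\C$ with $f(\lambda)=0$, where $f$
is a nonzero real polynomial of total degree at most $b$. It may be reducible.
The zeros in $\C$ of a nonzero complex $f$ of degree at most $b$ also lie on
such a curve, as one sees by taking real or imaginary parts of the
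coefficients. By counting coefficients,
\begin{equation}\label{interp}
\text{any set of fewer than $\tbinom{b+2}{2}$ points lies on a curve of degree
at most $b$.}
\end{equation}

We denote by $\B z_\lambda$ the orthogonal projection of $\B z$ on the
eigenspace of $\lambda$, so that $f(X,Y)\B z=\sum_\lambda f(\lambda)\B
z_\lambda$. The vector $\B z$ is called {\em full} if $\B z_\lambda\ne0$ for
every eigenvalue $\lambda$. Almost every vector is full.

\begin{definition}\label{shape}
A matrix has {\em half-bandwidth} $b$ if its entries in positions $(j,k)$ with
$|j-k|>b$ vanish. For $1\le s\le b$, a unitary matrix $Q$ is a
{\em $(b,s)$-reduction} of $(N,\B z)$ if
\[
Q^HNQ=\left[\begin{array}{cccc}A_0&C_1\\ B_1&A_1&\ddots\\
&\ddots&\ddots&C_p\\ &&B_p&A_p\end{array}\right],\qquad
A_k\in\C^{i_k\times i_k},\quad i_0\le s,\quad i_1,\ldots,i_p\le b,
\]
and $\B z$ belongs to the span of the first $i_0$ columns of $Q$.
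\end{definition}

Nothing is required of the ranks of $B_k$ and $C_k$. For example, the matrix
$Q$ computed in \cite{BDG} is a $(2,2)$-reduction of $(U,\B z)$.

Suppose that a nonzero polynomial $f$ of degree at most $b$ vanishes at all the
eigenvalues of $N$ outside a set $\Sigma$ of at most $\mu(b,s)$ eigenvalues.
After multiplication by a power of $x$, its degree is exactly $b$. Replacing
$X$ by $X-\kappa Y$ and $f(x,y)$ by $f(x+\kappa y,y)$, for an integer $\kappa$,
changes neither the eigenspaces nor the bases in which both Hermitian matrices
have half-bandwidth $b$. For all but finitely many $\kappa$ it makes the
coefficient of $y^b$ nonzero. After scaling we may therefore assume
\begin{equation}\label{top}
f(x,y)=\prod_{\ell=1}^b(y-\theta_\ell x)+\text{terms of degree less than }b,
\qquad\theta_\ell\in\C.
\end{equation}
For $0\le j\le\min\{k,b\}$ define the Newton-type forms
$\phi_{k,j}=x^{k-j}\prod_{\ell=1}^j(y-\theta_\ell x)$. When $j<b$ they satisfy
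\begin{equation}\label{newton}
x\,\phi_{k,j}=\phi_{k+1,j},\qquad
y\,\phi_{k,j}=\phi_{k+1,j+1}+\theta_{j+1}\phi_{k+1,j}.
\end{equation}

Every positive integer can be written uniquely as
\[
m=kb+s-j,\qquad k\ge0,\quad 0\le j\le b-1.
\]
Call $m$ {\em vacant} if $j>k$. There are $s-1$ vacant indices with $k=0$, and
$b-1-k$ for each $k=1,\ldots,b-2$. Hence there are exactly $\mu(b,s)$ vacant
indices, all smaller than $(b-1)b+s$. If $m$ is not vacant, set
\[
\B v_m=\phi_{k,j}(X,Y)\B z.
\]
In the vacant positions put the vectors $\B z_\lambda$, $\lambda\in\Sigma$, in
any order, and fill the remaining ones with zeros. For instance, when $b=3$,
$s=1$ and $\Sigma=\{\lambda\}$ the sequence begins
\[
\B z,\quad\B z_\lambda,\quad(Y-\theta_1X)\B z,\quad X\B z,\quad
(Y-\theta_1X)(Y-\theta_2X)\B z,\quad X(Y-\theta_1X)\B z,\quad X^2\B z,\ \ldots
\]
The reduction orthonormalizes this sequence. Apart from the ordering within
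each degree and the use of the vacant positions, this is the idea of the
generalized Lanczos process of \cite{EI}.

\bigskip
\noindent\framebox{\parbox{0.8\textwidth}{\small
{\bf Procedure Band\_Reduction}\\
{\bf Input}: $X$, $Y$, $\B z\ne0$, $b$, $s$, $\theta_1,\ldots,\theta_b$,
$\Sigma$;\\
$Q=[\ ]$;\\
{\bf for} $m=1:(n-1)b+s$\\
\hspace*{1.5em}$\B w=\B v_m-QQ^H\B v_m$;\\
\hspace*{1.5em}{\bf if} $\B w\ne0$ {\bf then} $Q=[\,Q\mid\B w/\|\B w\|\,]$;\\
{\bf end}\\
{\bf if} $Q$ has fewer than $n$ columns {\bf then}\\
\hspace*{1.5em}repeat in the orthogonal complement of the range of $Q$,\\
\hspace*{1.5em}from any nonzero vector, and append the resulting columns.}}
\bigskip

Let $\mathcal V_m=\spn\{\B v_1,\ldots,\B v_m\}$. The next lemma contains the
band structure.

\begin{lem}\label{shift}
For every $m\ge1$ we have $X\B v_m,\,Y\B v_m\in\mathcal V_{m+b}$. Moreover,
$\mathcal V_m=\spn\{\B z_\lambda:\lambda\text{ an eigenvalue}\}$ for
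$m\ge(n-1)b+s$.
\end{lem}
\begin{proof}
Let $\mathcal E=\spn\{\B z_\lambda:\lambda\in\Sigma\}$. Then $\mathcal
E\subseteq\mathcal V_{(b-1)b+s}$, and $(qf)(X,Y)\B z\in\mathcal E$ for every
polynomial $q$. We first show that
\begin{equation}\label{low}
g(X,Y)\B z\in\mathcal V_{kb+s}\qquad\text{whenever }\deg g\le k.
\end{equation}
By \eqref{top}, division in the variable $y$ gives $g=qf+r$, where $r$ has
total degree at most $k$ and degree less than $b$ in $y$, and $q=0$ if $k<b$.
The polynomial $r$ is a combination of the $\phi_{h,j}$ with $h\le k$ and
$j\le\min\{h,b-1\}$, because $\phi_{h,j}$ equals $x^{h-j}y^j$ plus terms of
lower degree in $y$. This proves \eqref{low}.

If $m$ is vacant, $X\B v_m$ and $Y\B v_m$ are multiples of $\B v_m$. Otherwise
write $m=kb+s-j$. By \eqref{newton}, $X\B v_m=\B v_{m+b}$, and if $j<b-1$ then
$Y\B v_m=\B v_{m+b-1}+\theta_{j+1}\B v_{m+b}$. If $j=b-1$, then $k\ge b-1$ and
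$\phi_{k+1,b}=x^{k+1-b}f+g$ with $\deg g\le k$. By \eqref{low},
\[
Y\B v_m-\theta_b\B v_{m+b}=\phi_{k+1,b}(X,Y)\B z\in
\mathcal E+\mathcal V_{kb+s}=\mathcal V_{m+b-1}.
\]

Finally, every $\B v_m$ lies in the span of the $\B z_\lambda$. This span is
also generated by $\B z,N\B z,\ldots,N^{n-1}\B z$, and these vectors lie in
$\mathcal V_{(n-1)b+s}$ by \eqref{low}.
\end{proof}

\begin{thm}\label{suff}
Let $N$ be normal and $1\le s\le b$. Assume that all but at most $\mu(b,s)$ of
the distinct eigenvalues of $N$ lie on a curve of degree at most $b$. Then for
every $\B z\ne0$ there is a unitary matrix $Q$ such that $\B z$ lies in the span
of its first $\min\{s,n\}$ columns and $Q^HXQ$, $Q^HYQ$ and $Q^HNQ$ have
half-bandwidth $b$.
\end{thm}
\begin{proof}
Apply {\bf Band\_Reduction}. If the column $\B q_i$ is created at step $m$ of
the first run, then $\mathcal V_m=\spn\{\B q_1,\ldots,\B q_i\}$ and
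$\dim\mathcal V_{m+b}\le i+b$. By Lemma~\ref{shift}, $X\B q_i$ and $Y\B q_i$
are combinations of columns of the same run with indices at most $i+b$. The
columns of this run span an invariant subspace of $X$ and $Y$. The restrictions
to it are Hermitian, so they have half-bandwidth $b$ in this basis.

The orthogonal complement is invariant as well, and the same $f$ serves for it.
By induction on the dimension we obtain a direct sum of matrices of
half-bandwidth $b$. The condition on $\B z$ holds because $\B v_s=\B z$.
\end{proof}

Two remarks connect the theorem with \cite{BDG}. First, for a unitary matrix
$U$ take $f=x^2+y^2-1$, $b=2$, $s=1$ and $\theta_1=\iu$. The sequence becomes
$\B z,\ -\iu U\B z,\ X\B z,\ -\iu XU\B z,\ldots$, which up to scalar factors is
the block Krylov sequence of $X$ started from $[\B z|U\B z]$. Grouping the
columns of $Q$ in pairs recovers the simultaneous block tridiagonal reduction
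of \cite{BDG}.

Second, when $s=1$ a matrix $N+\B z\B w^H$ is transformed into a matrix of
half-bandwidth $b$ plus a correction in the first row. For unitary $N$ this
observation is the basis of the treatment of companion matrices in \cite{BDG}.

\section{A converse and the optimal bandwidth}\label{conv}

One case of the converse is easy, and we claim no novelty for it. Suppose that
$X$ and $Y$ are block tridiagonal with $b\times b$ blocks and that the
subdiagonal blocks of $X$ are nonsingular. The first block column $E_1$ of the
identity then satisfies a relation $YE_1=XE_1\Delta+E_1\Gamma$, of the kind
used in \cite{BDG}, and no eigenvector is orthogonal to its range. Hence the
whole spectrum lies on the curve $\det(yI-x\Delta-\Gamma)=0$.

In general the blocks are singular or rectangular, and the spectrum need not
lie on any curve of degree $b$. We shall impose the recurrence relations
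between the basis vectors one at a time, until they first force a polynomial
equation on $\B z$. A dimension count at that moment bounds both the degree of
the curve and the number of eigenvalues off it.

Let $\K$ be any subfield of $\C$; this generality is needed in
Section~\ref{fin}. Let $S=\K[x_0,x_1,x_2]$ and $\mathfrak m=(x_0,x_1,x_2)$. For
a finitely generated graded module $M$, let $M_j$ be its part of degree $j$ and
put
\[
\delta_M(j)=\dim M_j-\dim M_{j-1},
\]
where $\dim$ means dimension over $\K$. An element is {\em torsion} if a
nonzero polynomial annihilates it. We use the following standard facts
\cite{Eis}.
\begin{itemize}
\item $M$ has finitely many associated primes. They are homogeneous, and their
union is the set of zero divisors on $M$. If $M$ has no associated prime other
than $\mathfrak m$, then $\dim M<\infty$.
\item For large $j$, $\dim M_j$ is a polynomial in $j$ of degree less than the
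Krull dimension of $M$. A torsion $S$-module has Krull dimension at most two.
\item $M$ has a largest submodule $M^\circ$ of Krull dimension at most one. It
consists of the elements annihilated by an ideal whose members have no common
nonconstant factor. Both $M^\circ$ and the torsion submodule are graded, and
$(M/M^\circ)^\circ=0$.
\end{itemize}
A graded module is called {\em linear} if it is presented by finitely many
generators of degree zero and relations of degree one. The first lemma is a
restatement of part of Kronecker's theory of pencils.

\begin{lem}\label{pencil}
Let $G$ be a linear $\K[u,v]$-module with $\dim G_0=\beta$. There are integers
$r,c\ge0$ such that $\dim G_j=rj+\beta-c$ for large $j$, and every
finite-dimensional graded submodule $H$ of $G$ satisfies
$\sum_{j\ge1}\dim H_j\le\binom c2$.
\end{lem}
\begin{proof}
The module $G$ is the cokernel of a pencil $uA+vB$ with $\beta$ rows. By
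Kronecker's reduction \cite[Ch.~XII]{Gan}, the pencil is strictly equivalent
over $\K$ to $L_{m_1}\oplus\cdots\oplus L_{m_q}\oplus L'$. Here $L_m$,
$m\ge0$, is the $m\times(m+1)$ matrix with $u$ on the diagonal and $v$ on the
superdiagonal, and the columns of $L'$ are independent over $\K[u,v]$. Set
$c=m_1+\cdots+m_q$. Then $L'$ has $\beta-c$ rows and $\beta-c-r$ columns for
some $r\ge0$.

The kernel of $L_m$ is generated by $(v^m,-uv^{m-1},\ldots,\pm u^m)^T$. In
degree $j\le m$ its cokernel therefore has dimension $m(j+1)-(m+1)j=m-j$, and
consequently it vanishes in all degrees $j\ge m$. The cokernel of $L'$ has
dimension $(\beta-c)(j+1)-(\beta-c-r)j=rj+\beta-c$ in degree $j$.

No nonzero element of the cokernel of $L'$ is annihilated by both $u$ and $v$.
Indeed, $u\B w=L'\B p$ and $v\B w=L'\B q$ imply $v\B p=u\B q$, so that
$\B p=u\B p'$ and $\B w=L'\B p'$. The projection of $H$ on this cokernel is
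thus zero, since otherwise its part of highest degree would contain such an
element. It follows that
$\sum_{j\ge1}\dim H_j\le\sum_i\binom{m_i}{2}\le\binom c2$.
\end{proof}

The next lemma measures the effect of one additional relation $\sigma$. Its
proof uses the classical device of restriction to a general line.

\begin{lem}\label{onemore}
Let $M$ be a linear $S$-module. Assume that, for every $t\in S_1$ outside a
proper algebraic subset, $S_1$ annihilates a subspace of codimension $\beta$ in
$(M/tM)_0$. Let $\sigma\in M_1$, and let $\eta\in M_e$ be an element that is
not torsion in $M$ but becomes torsion in $M/S\sigma$. Then there is a nonzero
form $f\in S$, of some degree $d\le\beta$, such that
\[
f\eta\in S\sigma+M^\circ\qquad\text{and}\qquad
\dim M^\circ_j\le\dim M^\circ_0+\binom{\beta-d}{2}\quad\text{for all }j.
\]
\end{lem}
\begin{proof}
{\em Step 1: restriction to a line.} Put $M'=M/M^\circ$. The ideal $\mathfrak
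m$ is not associated to $M'$. Since $\K$ is infinite, we can choose $t\ne0$ as
in the hypothesis and outside all associated primes of $M'$ and $M^\circ$ other
than $\mathfrak m$. Multiplication by $t$ is injective on $M'$. Its kernel on
$M$ lies in $M^\circ$ and has no associated prime other than $\mathfrak m$, so
it is finite-dimensional. Hence, for large $j$,
\[
\dim(M/tM)_j=\delta_M(j)=\delta_{M'}(j),\qquad
\dim(M^\circ/tM^\circ)_j=\delta_{M^\circ}(j)=0.
\]
Injectivity on $M'$ also gives $M^\circ\cap tM=tM^\circ$. Thus
$M^\circ/tM^\circ$ is a finite-dimensional graded submodule of $M/tM$.

Let $G$ be the quotient of $M/tM$ by the subspace in the hypothesis. It is a
linear module over $S/tS\cong\K[u,v]$, with $\dim G_0=\beta$ and $G_j=(M/tM)_j$
for $j\ge1$. Lemma~\ref{pencil} yields $r,c\ge0$ such that
\begin{equation}\label{hilb}
\delta_{M'}(j)=rj+\beta-c\qquad\text{for large }j
\end{equation}
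and, for all $j$,
\begin{equation}\label{length}
\dim M^\circ_j\le\sum_{i=0}^j\dim(M^\circ/tM^\circ)_i
\le\dim M^\circ_0+\binom c2.
\end{equation}
It remains to find $f$ with $d\le\beta-c$.

{\em Step 2: the relation between $\eta$ and $\sigma$.} We work in $M'$, where
$\eta$ is still not torsion. By hypothesis $f_0\eta=g_0\sigma$ for some forms
$f_0\ne0$ and $g_0$, and necessarily $g_0\ne0$. Dividing $f_0$ and $g_0$ by
their greatest common divisor gives coprime forms $f_1,g_1$. If
$p\eta=q\sigma$ with $p,q\in S$, then $(pg_0-qf_0)\eta=0$. So $pg_0=qf_0$, and
$(p,q)$ is a polynomial multiple of $(f_1,g_1)$. The multipliers that occur
form the annihilator $J$ of $\tau=f_1\eta-g_1\sigma\in M'$, which is a nonzero
homogeneous ideal.

Let $h$ be the greatest common divisor of the members of $J$. The element
$h\tau$ is annihilated by $h^{-1}J$, so it lies in $(M')^\circ=0$. Therefore
$J=hS$. Put $f=hf_1$ and $d=\deg f$. Then $f\eta\in S\sigma$ in $M'$, and all
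relations between $\eta$ and $\sigma$ are multiples of a single relation of
degree $d+e$. For $P=S\eta+S\sigma\subseteq M'$ we obtain
$\dim P_j=\dim S_{j-e}+\dim S_{j-1}-\dim S_{j-e-d}$, and so
\begin{equation}\label{rankone}
\delta_P(j)=(j-e+1)+j-(j-e-d+1)=j+d\qquad\text{for large }j.
\end{equation}

{\em Step 3: the degree.} The module $M'/P$ is generated in degree zero. From a
basis of its part of degree zero choose a maximal $S$-independent subset, with
$\rho\ge0$ elements. It generates a free submodule, and the quotient $D$ by
this submodule is torsion. For large $j$, $\dim D_j$ is a nonnegative
polynomial of degree at most one, so $\delta_D(j)$ is a constant $\gamma\ge0$.
By \eqref{hilb} and \eqref{rankone},
\[
rj+\beta-c=(j+d)+\rho(j+1)+\gamma\qquad\text{for large }j.
\]
The constant terms give $\beta-c=d+\rho+\gamma\ge d$. Together with
\eqref{length} this proves the lemma.
\end{proof}

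We now apply the lemma to a commuting pair in block Hessenberg form. The
matrices need not be Hermitian here.

\begin{thm}\label{nec}
Let $X,Y\in\K^{n\times n}$ commute and let $1\le s\le b$. Let
$0=F_{-1}\subseteq F_0\subseteq\cdots\subseteq F_p=\K^n$ be subspaces with
$\dim F_0\le s$ and
\[
XF_{k-1}+YF_{k-1}\subseteq F_k,\qquad \dim F_k-\dim F_{k-1}\le b,
\qquad 0\le k\le p.
\]
Let $0\ne\B z\in F_0$. Then there are an integer $0\le d\le b$, a nonzero
$g\in\K[x,y]$ of degree at most $d$, and a subspace $E\subseteq\K^n$ invariant
under $X$ and $Y$, such that
\[
\B z\notin E,\qquad g(X,Y)\B z\in E,\qquad\dim E\le\mu(b,s)+\binom{b-d}{2}.
\]
\end{thm}
\begin{proof}
Let $S$ act on $\K^n$ by $q\cdot\B w=q(I,X,Y)\B w$. For a subspace $W$ of
$\K^n$ consider the $S$-linear map
\[
\pi:S\otimes W\to\K^n,\qquad\pi(q\otimes\B w)=q\cdot\B w,
\]
and let $\mathcal R(W)$ be its kernel on $S_1\otimes W$. For a subspace
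$R\subseteq\mathcal R(W)$ let $M(W,R)=(S\otimes W)/SR$. This is a linear module
whose part of degree zero is $W$; we write $[\B w]$ for the class of
$1\otimes\B w$. The map $\pi$ is defined on $M(W,R)$, and we denote by
$\mathcal T(W,R)\subseteq\K^n$ the image of the torsion submodule.

{\em Step 1: the critical block.} The space $\mathcal R(\K^n)$ contains all the
elements $x_1\otimes\B w-x_0\otimes X\B w$. Hence $\det(x_1I-x_0X)$ annihilates
$M(\K^n,\mathcal R(\K^n))$, and $\mathcal T(F_p,\mathcal R(F_p))=\K^n$. Also
$\mathcal T(F_{-1},\mathcal R(F_{-1}))=0$. There is therefore an index $k\ge0$
such that, with $V=F_{k-1}$ and $W=F_k$,
\[
\B z\notin\mathcal T(V,\mathcal R(V)),\qquad
\B z\in\mathcal T(W,\mathcal R(W)).
\]

{\em Step 2: the critical relation.} Put $V^+=V+XV+YV\subseteq W$. Let $R_0$ be
the span of the elements
\begin{equation}\label{koszul}
\ell\otimes(\ell'\cdot\B v)-\ell'\otimes(\ell\cdot\B v),\qquad
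\ell,\ell'\in S_1,\quad\B v\in V.
\end{equation}
Since $X$ and $Y$ commute, $R_0\subseteq\mathcal R(V^+)\subseteq\mathcal R(W)$.
We claim that $\B z\notin\mathcal T(W,R_0)$.

Let $\tilde M=M(V,\mathcal R(V))$. By the definition of $\mathcal R(V)$, $\pi$
maps $\tilde M_1$ bijectively onto $V^+$. The inverse sends $\ell\cdot\B v$ to
$\ell[\B v]$, and it extends to an $S$-linear map $\psi:S\otimes V^+\to\tilde M$
with $\pi\psi=\pi$. The map $\psi$ sends \eqref{koszul} to
$\ell\ell'[\B v]-\ell'\ell[\B v]=0$, so it is defined on $M(V^+,R_0)$. It takes
torsion elements to torsion elements, whence
$\mathcal T(V^+,R_0)\subseteq\mathcal T(V,\mathcal R(V))$. Moreover $M(W,R_0)$
is the direct sum of $M(V^+,R_0)$ and a free module, so that
$\mathcal T(W,R_0)=\mathcal T(V^+,R_0)$. This proves the claim.

Enlarging $R_0$ to $\mathcal R(W)$ one dimension at a time, we find $R$ with
$R_0\subseteq R\subseteq\mathcal R(W)$, and $\sigma\in\mathcal R(W)$, such that
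\begin{equation}\label{crit}
\B z\notin\mathcal T(W,R),\qquad\B z\in\mathcal T(W,R+\K\sigma).
\end{equation}

{\em Step 3: the curve.} Let $M=M(W,R)$ and regard $\sigma$ as an element of
$M_1$. By \eqref{crit}, $\B z=\pi(\eta)$ for some $\eta\in M$ that is torsion
in $M/S\sigma$. The homogeneous components of $\eta$ are then torsion in
$M/S\sigma$ too. Multiplying them by powers of $x_0$ does not change their
images under $\pi$, so we may take $\eta$ homogeneous. By \eqref{crit}, neither
$\eta$ nor $[\B z]$ is torsion in $M$.

Put $\beta=\dim W-\dim V\le b$. The condition $\det t(I,X,Y)=0$ defines a
proper algebraic subset of $S_1$, since it fails for $t=x_0$. For $t$ outside
this subset, $t\cdot V$ has codimension $\beta$ in $W$. It is annihilated by
$S_1$ in $M/tM$, because \eqref{koszul} gives
$\ell[t\cdot\B v]=t[\ell\cdot\B v]$.

Lemma~\ref{onemore} now provides a form $f$ of degree $d\le\beta$. Define
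\[
g(x,y)=f(1,x,y)\ne0,\qquad E=\pi(M^\circ).
\]
The subspace $E$ is invariant. It lies in $\mathcal T(W,R)$, so $\B z\notin E$.
Since $\pi(\sigma)=0$, we have $g(X,Y)\B z=\pi(f\eta)\in E$. Multiplication by
$x_0$ shows that the subspaces $\pi(M_j^\circ)$ increase with $j$. Therefore
\[
\dim E\le\dim M_0^\circ+\binom{b-d}{2}.
\]

{\em Step 4: the bound on $M_0^\circ$.} For $\B v\in V$ the relations
\eqref{koszul} give $x_0[X\B v]=x_1[\B v]$ and $x_0[Y\B v]=x_2[\B v]$ in $M$.
We have $X^iY^j\B z\in V$ for $i+j<k$. By induction on the degree of a
monomial, every $q\in\K[x,y]$ of degree at most $k$ thus satisfies
\[
x_0^k\,[q(X,Y)\B z]=x_0^k\,q(x_1/x_0,x_2/x_0)\,[\B z].
\]
As $[\B z]$ is not torsion, $[q(X,Y)\B z]$ is not torsion when $q\ne0$. Hence
the polynomials of degree at most $k$ map injectively into $M_0/M_0^\circ$, and
\[
\dim M_0^\circ\le s+kb-\binom{k+2}{2}=s-1+\sum_{j=1}^k(b-1-j)\le\mu(b,s).
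\qedhere
\]
\end{proof}

Combining the two directions gives the main result.

\begin{thm}\label{main}
Let $N\in\C^{n\times n}$ be normal and $1\le s\le b$. The following statements
are equivalent.
\begin{enumerate}
\item[(i)] All but at most $\binom{b-1}{2}+s-1$ of the distinct eigenvalues of
$N$ lie on a curve of degree at most $b$.
\item[(ii)] For every $\B z\ne0$ there is a unitary $Q$, with $\B z$ in the span
of its first $\min\{s,n\}$ columns, such that $Q^H(N+N^H)Q$ and $Q^H(N-N^H)Q$
have half-bandwidth $b$.
\item[(iii)] For some full vector $\B z$, the pair $(N,\B z)$ has a
$(b,s)$-reduction.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{suff} shows that (i) implies (ii). A matrix of half-bandwidth $b$
is block tridiagonal for the block sizes $s,b,b,\ldots$, the last block being
truncated if necessary. So (ii) implies (iii).

Assume (iii), and let $F_k$ be the span of the first $k+1$ block columns of the
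reduction $Q$. Both $Q^HNQ$ and its conjugate transpose are block tridiagonal,
so Theorem~\ref{nec} applies with $\K=\C$. Let $d$, $g$ and $E$ be as in that
theorem. The spectral projectors of $N$ are polynomials in $N$, so $E$ contains
$g(\lambda)\B z_\lambda$ for every eigenvalue $\lambda$. Since $\B z$ is full,
at most $\dim E\le\mu(b,s)+\binom{b-d}{2}$ distinct eigenvalues satisfy
$g(\lambda)\ne0$.

By \eqref{interp}, some nonzero polynomial $h$ of degree at most $b-d$ vanishes
at $\binom{b-d}{2}$ of these eigenvalues, or at all of them if there are fewer.
The product $gh$ is nonzero, has degree at most $b$, and vanishes at all but at
most $\mu(b,s)$ eigenvalues. This is (i).
\end{proof}

In particular, a normal matrix has a reduction of the type found in \cite{BDG},
with blocks of size at most two and a given full vector in the first block,
exactly when all its distinct eigenvalues but at most one lie on a conic.

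We say that $n$ distinct points are in {\em general position} if, for every
$b\ge1$, no $\binom{b+2}{2}$ of them lie on a curve of degree at most $b$. This
holds for almost all choices of points, since the corresponding interpolation
determinants are nonzero polynomials in the coordinates.

\begin{corollary}\label{sqrt}
Let $N\in\C^{n\times n}$ be normal, $n\ge2$, and $1\le s\le b$.
\begin{enumerate}
\item[(a)] If $N$ has at most $b^2+s$ distinct eigenvalues, then statement (ii)
of Theorem~\ref{main} holds. In particular, every unit vector is the first
column of a unitary $Q$ such that $Q^HNQ$ has half-bandwidth
$\lceil\sqrt{n-1}\,\rceil$.
\item[(b)] If $N$ has $n$ distinct eigenvalues in general position and $\B z$
is full, then $(N,\B z)$ has a $(b,s)$-reduction if and only if $n\le b^2+s$.
For such data the half-bandwidth in (a) cannot be lowered.
\end{enumerate}
\end{corollary}
\begin{proof}
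A curve of degree at most $b$ passes through any $\binom{b+2}{2}-1$ points, and
through no more if they are in general position. Now apply Theorem~\ref{main}
and the identity $\binom{b+2}{2}-1+\mu(b,s)=b^2+s$.
\end{proof}

Let $b(N)$ be the least $b\ge1$ for which the statements of Theorem~\ref{main}
hold with $s=1$. It is the optimal half-bandwidth for every full starting
vector. Recall that $d(N)$ is the least degree of a curve containing the whole
spectrum.

\begin{corollary}\label{half}
If $N$ is normal and $d(N)=d\ge2$, then $\lceil d/2\rceil+1\le b(N)\le d$. Both
bounds are attained for every $d\ge2$.
\end{corollary}
\begin{proof}
Theorem~\ref{main} gives $2\le b\le d$ for $b=b(N)$. By \eqref{interp}, the at
most $\binom{b-1}{2}$ exceptional eigenvalues lie on a curve of degree at most
$b-2$. Thus $d\le2b-2$.

Take the spectrum $\{j+\iu k:\ j,k\in\mathbb Z,\ j,k\ge0,\ j+k<d\}$, which lies
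on $d$ horizontal lines. A polynomial of degree less than $d$ vanishing on it
is divisible successively by $y,y-1,\ldots,y-d+1$, so it is zero. Hence
$d(N)=d$. For $b=\lceil d/2\rceil+1$ the lines $y=0,\ldots,b-1$ miss
$\binom{d-b+1}{2}\le\binom{b-1}{2}$ points, so the lower bound is attained.

Next take $2d^2$ distinct points on the curve $y=x^d$. If $f\ne0$ has degree at
most $b<d$, then $f(x,x^d)$ is nonzero and has at most $bd$ zeros. Since
$bd+\binom{b-1}{2}<2d^2$, we obtain $b(N)=d(N)=d$.
\end{proof}

\section{Optimality of the generalized Lanczos form among finite algorithms}
\label{fin}

The procedure {\bf Band\_Reduction} needs the vectors $\B z_\lambda$ for
$\lambda\in\Sigma$, whereas Lanczos and Householder reductions use only the
entries of $N$. We show that this accounts exactly for the difference between
$b(N)$ and $d(N)$. The Galois argument is the usual one behind the
Abel--Ruffini obstruction to finite eigenvalue algorithms; Theorem~\ref{nec}
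makes it applicable to band forms.

Let $\K_0$ be a subfield of $\C$, closed under conjugation, that contains $\iu$
and the entries of $N$.

\begin{definition}\label{finite}
A matrix $Q\in\C^{n\times n}$ is {\em finitely computable} over $\K_0$ if its
entries belong to the last field of a tower
$\K_0\subseteq\K_1\subseteq\cdots\subseteq\K_q\subseteq\C$, where each
$\K_{j+1}$ is the splitting field of a polynomial in $\K_j[t]$ that either has
the form $t^m-a$ or has degree less than $n$.
\end{definition}

This covers any exact computation with finitely many arithmetic operations,
comparisons, radicals and solutions of equations of degree less than $n$. It
also covers conjugation, since each step of the tower can be followed by the
conjugate step. In particular, Lanczos, Givens and Householder reductions are
included.

\begin{thm}\label{galois}
Let $N$ be normal of order $n\ge5$. Assume that its characteristic polynomial
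has $n$ distinct roots, and that its Galois group over $\K_0$ contains the
alternating group $A_n$.
\begin{enumerate}
\item[(a)] If $Q$ is unitary and finitely computable over $\K_0$, and $Q^HNQ$
is block tridiagonal with blocks of size at most $b$, then $b\ge d(N)$. No
starting vector is prescribed here.
\item[(b)] For every nonzero $\B z\in\K_0^n$ there is a unitary $Q$, finitely
computable over $\K_0$ and with first column $\B z/\|\B z\|$, such that $Q^HNQ$
has half-bandwidth $d(N)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Take a tower as in Definition~\ref{finite}, and let $\Gamma_j$ be the
Galois group of the characteristic polynomial over $\K_j$. Then $\Gamma_{j+1}$
is normal in $\Gamma_j$, and $\Gamma_j/\Gamma_{j+1}$ is a quotient of the
Galois group of $\K_{j+1}/\K_j$. The latter is solvable or has order at most
$(n-1)!<n!/2$. If $\Gamma_j\supseteq A_n$, it follows that $\Gamma_{j+1}$ is
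nontrivial, and hence contains $A_n$ because $n\ge5$. So the characteristic
polynomial is irreducible over $\K=\K_q$, and $N$ has no invariant subspace in
$\K^n$ other than $0$ and $\K^n$.

Apply Theorem~\ref{nec} over $\K$, with $s=b$, with $\B z$ the first column of
$Q$, and with $F_k$ spanned by the first $k+1$ block columns. Since $\B z\notin
E$, we have $E=0$ and $g(X,Y)\B z=0$. The kernel of $g(X,Y)$ is invariant and
nonzero, so $g(X,Y)=0$. Thus $g$ vanishes on the spectrum, and $d(N)\le b$.

(b) Put $d=d(N)$. The condition $f(X,Y)=0$ for $\deg f\le d$ is a homogeneous
linear system over $\K_0$, so it has a nonzero solution over $\K_0$. Run
{\bf Band\_Reduction} with $b=d$, $s=1$ and $\Sigma=\emptyset$. Apart from
arithmetic operations, conjugation and square roots, it needs only the numbers
$\theta_\ell$ in \eqref{top}. These are the roots of a polynomial of degree
$d$. Covering the eigenvalues in pairs by lines shows that
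$d\le\lceil n/2\rceil<n$.
\end{proof}

The hypothesis holds almost always. In the following statement $\mathbb F$
contains the constants available to the algorithm, such as the entries of a
fixed starting vector.

\begin{corollary}\label{ae}
Let $n\ge5$, and let $\mathbb F$ be a countable subfield of $\C$ that contains
$\iu$ and is closed under conjugation. Let
$N=U\diag(\lambda_1,\ldots,\lambda_n)U^H$ with $U$ unitary, and let $\K_0$ be
generated over $\mathbb F$ by the entries of $N$ and $N^H$. For almost all
$(U,\lambda_1,\ldots,\lambda_n)$, with respect to Haar and Lebesgue measure,
the least half-bandwidth and the least maximal block size of a block
tridiagonal form $Q^HNQ$, with $Q$ unitary and finitely computable over $\K_0$,
both equal
\[
\left\lceil\frac{\sqrt{8n+9}-3}{2}\right\rceil.
\]
\end{corollary}
\begin{proof}
The connected real analytic manifold $\mathrm U(n)\times\mathbb R^{2n}$ is
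Zariski dense in $\C^{n^2+2n}$. A nonzero polynomial therefore vanishes only on
a null subset of it. Since $\mathbb F$ is countable, the entries of $U$ and the
numbers $\Re\lambda_j,\Im\lambda_j$ are almost always algebraically independent
over $\mathbb F$.

In that case, applying one permutation to the columns of $U$, to the
$\Re\lambda_j$ and to the $\Im\lambda_j$ defines an automorphism of the field
that they generate over $\mathbb F$. It fixes the entries of
$X=U\diag(\Re\lambda_j)U^{-1}$ and $Y=U\diag(\Im\lambda_j)U^{-1}$, and hence it
fixes $\K_0$. The Galois group is thus the full symmetric group, and
Theorem~\ref{galois} applies. The eigenvalues are almost always in general
position, and then $d(N)$ is the least $d$ with $d(d+3)/2\ge n$. This is the
stated value.
\end{proof}

For example, for $n=10$, $101$ and $1025$ the optimal half-bandwidths for
generic data are $3$, $10$ and $32$. The best values for finite algorithms are
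$4$, $13$ and $44$.

\section{Conclusion and future work}\label{end}

The simultaneous reduction of \cite{BDG} is one instance of an exact criterion.
For a normal matrix and a full starting vector, the attainable bandwidths and
block sizes are determined by curves through the spectrum, with
$\mu(b,s)$ exceptions allowed. For generic data the optimal half-bandwidth is
$\lceil\sqrt{n-1}\,\rceil$. For almost every normal matrix of order $n\ge5$,
the block size of Elsner and Ikramov is optimal among finite algorithms.

All our statements concern exact arithmetic, and we make no claim about the
numerical stability of {\bf Band\_Reduction}. A stable version based on
elementary unitary matrices would be useful for diagonal plus rank-one matrices
with complex nodes, which arise in polynomial rootfinding. We also leave open
the exact criterion for several starting vectors, and the criterion when the
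off-diagonal blocks are required to have low rank, as they do in the CMV-like
shape.

\end{document}
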